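# Up to Place Bisimilarity, Every Place is Safe or Unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place bisimilarity is a decidable, causality-respecting equivalence for finite Petri nets, traditionally used to fuse places. We ask how far it allows one to split them: can the tokens that share a place be kept apart? We prove that every finite marked P/T net, bounded or not, is place bisimilar to a computable finite net, with the same unfolding, in which any marking that can be covered twice over can be covered any number of times over. In particular, each place of the new net is either safe or unbounded. It follows that a net is place bisimilar to a finite safe net if and only if it is bounded, and to a finite net without self-concurrency if and only if its steps have bounded size. Moreover, if the reachable markings have at most $K\ge 2$ tokens, the safe net can be built from $2^{K-2}+1$ possibly overlapping sequential components. In the worst case this number is exactly optimal, even if only causal-net bisimilarity is required.

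## 1 Introduction

A place of a Petri net is often read as a type of sequential process, and its tokens as the running instances of that type. In a safe net each instance is identified by its place. In a general Place/Transition net (P/T net) the instances are anonymous, and much of the extra difficulty of the causal semantics of P/T nets comes from having to tell them apart.

*Place bisimilarity* $\sim_p$ is an equivalence based on this reading. It goes back to a relation that Olderog defined on safe nets [17]. It was turned into an equivalence and applied to net reduction in [2,3], and Gorrieri proved it decidable in [11]. A place bisimulation is a relation on places whose token-by-token extension matches each transition by one with the same label, a related pre-set and a related post-set. Place bisimilarity is the finest of the eight equivalences compared in [11]. It preserves the number of tokens, the causal nets and the branching structure, and it even constrains markings that are not reachable.

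A place bisimulation may relate one place to many, so it can split a place as well as fuse several. This suggests a question which, to our knowledge, has not been considered:

> *Up to place bisimilarity, when does a finite net really need to put two tokens on the same place?*

It certainly does when the number of tokens is unbounded. For a bounded place one would like to make a few copies and send each new token to an empty copy. However, a transition sees only the tokens it consumes, so it cannot know which copies are empty. An arbiter that allocates the copies would add tokens and causal dependencies, and place bisimilarity allows neither.

The closest earlier result is by Best and Wimmel [6]: every bounded net has the same pomset language as some safe net. This is a linear-time statement, and it requires all the places to be bounded. With branching time, being finite-state is not enough in general: Chalopin and Chepoi [8] found a regular event structure that is not the unfolding of any finite safe net.

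Our main contribution is that unboundedness is the only obstacle, place by place and in every finite net. Call a marked net *quasi-safe* if, whenever $2\cdot m$ is coverable, so is $k\cdot m$ for every $k$. We prove that every finite marked P/T net is place bisimilar to a finite quasi-safe net with the same unfolding (Theorem 1). Thus all bounded places can be made safe, and all bounded self-concurrency can be removed, even when they depend on unbounded places.

In the construction, tokens carry disjoint sets of names from a finite supply. A transition collects the names of its input tokens and deals them, like cards, to its output tokens. The difficulty is that unbounded places can absorb the whole supply, and yet some names have to travel through them. We let a transition use the number of names it has collected as a signal: when names become scarce, it stops dealing to certain places. A separate pool of names is kept for each order in which the places may be given up.

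We then determine how many names a bounded net needs. Each name traces out a sequential component of the new net, which we call a *thread*. If the reachable markings have at most $K\geq 2$ tokens, then $2^{K-2}+1$ threads suffice (Theorem 2). For every such $K$ there is a net for which no construction can use fewer, even up to the coarser causal-net bisimilarity (Theorem 3).

Section 2 fixes the notation. Section 3 introduces naming schemes and shows that they preserve place bisimilarity. Section 4 proves the main theorem. Section 5 gives the exact number of threads. Section 6 discusses the cost of the constructions, related work and open problems.

## 2 Petri Nets

We use the notation of [11]. The set of multisets over a finite set $S$ is $\mathcal M(S)$, with union $\oplus$, difference $\ominus$, inclusion $\subseteq$, scalar product $k\cdot m$, size $|m|$, support $dom(m)$ and empty multiset $\theta$. For $Z\subseteq S$ we put $m(Z)=\sum_{s\in Z}m(s)$, and $m\setminus Z$ is $m$ with all its elements in $Z$ deleted. Functions are extended additively to multisets.

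**Definition 1. (P/T net)** A *net* is a triple $N=(S,A,T)$ of finite sets of places, labels and transitions, with $T\subseteq(\mathcal M(S)\setminus\{\theta\})\times A\times\mathcal M(S)$. We write $t=({}^\bullet t,\,l(t),\,t^\bullet)$, or ${}^\bullet t\to t^\bullet$ when the label does not matter.

A *marking* is a multiset of places. A transition $t$ is *enabled* at $m$ if ${}^\bullet t\subseteq m$, and then $m[t\rangle(m\ominus{}^\bullet t)\oplus t^\bullet$. The set of markings reachable from $m$ is $[m\rangle$. A *marked net* $N(m_0)$ is a net with an initial marking. A marking is *coverable* in $N(m_0)$ if it is included in some element of $[m_0\rangle$. □

All nets in this paper are finite, except for unfoldings.

**Definition 2. (Boundedness, safety, concurrency)** A place $s$ of $N(m_0)$ is *bounded* if $m(s)$ is bounded over $m\in[m_0\rangle$, and *safe* if $2\cdot s$ is not coverable. The marked net is bounded (safe) if all its places are. A transition $t$ is *self-concurrent* if $2\cdot{}^\bullet t$ is coverable.

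A *step* is a nonempty multiset $G$ of transitions. It fires like a single transition with pre-set ${}^\bullet G=\bigoplus_t G(t)\cdot{}^\bullet t$ and post-set $\bigoplus_t G(t)\cdot t^\bullet$. The marked net has *bounded concurrency* if the steps $G$ with ${}^\bullet G$ coverable have bounded size. □

**Definition 3. (Quasi-safe net)** A marked net is *quasi-safe* if, for every marking $m$ such that $2\cdot m$ is coverable, $k\cdot m$ is coverable for all $k\in\mathbb N$. □

Taking $m=s$, each place of a quasi-safe net is safe or unbounded. Taking $m={}^\bullet t$, each self-concurrent transition can occur arbitrarily many times in one step.

**Definition 4. (Thread)** A *thread* of $N(m_0)$ is a set $H\subseteq S$ such that $m_0(H)\le1$, and $t^\bullet(H)\le{}^\bullet t(H)$ for every transition $t$ whose pre-set is coverable. The marked net is *$d$-threaded* if it has $d$ threads, not necessarily disjoint, whose union contains every place that is marked in some reachable marking. □

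A thread never holds more than one token, so a $d$-threaded net is safe. The usual one-token state-machine components are threads.

### 2.1 Causality-based Semantics

**Definition 5. (Process)** A *causal net* $C$ is an acyclic net with arcs of weight one in which each place (*condition*) is produced by at most one transition (*event*) and consumed by at most one. The conditions without a producer form $Min(C)$, and those without a consumer form $Max(C)$.

A *process* of $N(m_0)$ is a pair $(C,\rho)$, where $\rho$ maps conditions to places and events to transitions, preserves labels, pre-sets and post-sets, and satisfies $\rho(Min(C))=m_0$. □

An event *precedes* a node of $C$ if there is a path from the event to the node. A list of events is *in causal order* if no event precedes an earlier one. We use two standard facts [4]. Listing the events of a process in causal order gives, through $\rho$, a firing sequence from $m_0$ to $\rho(Max(C))$. Every reachable marking arises in this way.

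**Definition 6. (Causal-net bisimilarity)** A *causal-net bisimulation* between $N_1(m_1)$ and $N_2(m_2)$ is a set of triples $(\rho_1,C,\rho_2)$, with $(C,\rho_i)$ a process of $N_i(m_i)$, that has the following property. For each of its triples and each extension $(C',\rho_1')$ of $(C,\rho_1)$ by one event, $\rho_2$ extends to some $\rho_2'$ such that $(\rho_1',C',\rho_2')$ is in the set; and symmetrically. We write $N_1(m_1)\sim_{cn}N_2(m_2)$ if some causal-net bisimulation contains a triple without events. □

The *unfolding* of $N(m_0)$, in the style of [9], starts with one condition for each initial token. For each transition $t$ and each set of pairwise concurrent conditions whose image is ${}^\bullet t$, exactly one event is added. It has label $l(t)$, consumes that set, and produces fresh conditions with image $t^\bullet$. Two marked nets have *the same unfolding* if their unfoldings are isomorphic by a map that preserves event labels.

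### 2.2 Place Bisimilarity

**Definition 7. (Place bisimulation)** Let $R$ be a relation between the places of $N_1$ and those of $N_2$. Its *additive closure* $R^\oplus$ relates two markings if their tokens can be paired off bijectively by pairs in $R$. The relation $R$ is a *place bisimulation* if, whenever $(m_1,m_2)\in R^\oplus$ and $m_1[t_1\rangle m_1'$, there is a firing $m_2[t_2\rangle m_2'$ with $l(t_1)=l(t_2)$ and
$$({}^\bullet t_1,{}^\bullet t_2),\ (t_1^\bullet,t_2^\bullet),\ (m_1',m_2')\in R^\oplus,$$
and symmetrically. We write $N_1(m_1)\sim_pN_2(m_2)$ if $(m_1,m_2)\in R^\oplus$ for some place bisimulation $R$. □

Since $R^\oplus$ preserves size, the reachable markings of two place bisimilar nets have the same sizes. *Step bisimilarity* $\sim_s$ [16] is ordinary bisimilarity for the firing of steps, each labeled by its multiset of labels.

**Proposition 1.** [10,11] *The relations $\sim_p$ and $\sim_{cn}$ are equivalences, and ${\sim_p}\subseteq{\sim_{cn}}\subseteq{\sim_s}$. Fully-concurrent bisimilarity [5] lies between $\sim_{cn}$ and $\sim_s$.* □

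## 3 Naming the Tokens

The following example shows that a place with bound $k$ cannot always be replaced by $k$ safe copies.

*Example 1.* Take places $r_0,\dots,r_4$ with one token each, an empty place $p$, and the transitions $r_i\oplus r_{i+1}\to p$, with indices modulo 5. Then $p$ never holds more than two tokens.

Let $R$ be a place bisimulation with a safe net, and let $r_i'$ be the initial token paired with $r_i$. For each $i$ there must be a transition $r_i'\oplus r_{i+1}'\to p_i$ with $(p,p_i)\in R$. The transitions for $i$ and $i+2$ can both fire, so $p_i\ne p_{i+2}$. These constraints form a cycle of length five, so $p$ needs at least three copies. □

We index the copies of a place by sets of names.

**Definition 8. (Naming scheme)** Let $N(m_0)$ be a marked net and $\Lambda$ a finite set of *names*. Put $\widehat S=S\times\mathcal P(\Lambda)$ and $\varphi(s,X)=s$. A token on $(s,X)$ *carries* the names in $X$, and $names(m)$ is the set of all names carried by the tokens of $m\in\mathcal M(\widehat S)$. A *naming scheme* consists of:

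- a marking $\widehat m_0$ with $\varphi(\widehat m_0)=m_0$, whose tokens carry pairwise disjoint sets;
- for each $t\in T$ and $X\subseteq\Lambda$, a marking $\delta(t,X)$ with $\varphi(\delta(t,X))=t^\bullet$, whose tokens carry pairwise disjoint subsets of $X$.

The *named net* is $\widehat N=(\widehat S,A,\widehat T)$, where
$$\widehat T=\{\,(m,\ l(t),\ \delta(t,names(m)))\ \mid\ t\in T,\ m\in\mathcal M(\widehat S),\ \varphi(m)={}^\bullet t\,\}.\qquad\Box$$

**Proposition 2.** *For every naming scheme, the following hold.*

1. *$N(m_0)\sim_p\widehat N(\widehat m_0)$, and $\varphi$ maps $[\widehat m_0\rangle$ onto $[m_0\rangle$.*
2. *$N(m_0)$ and $\widehat N(\widehat m_0)$ have the same unfolding.*
3. *For each name $a$, the set $H_a=\{(s,X)\mid a\in X\}$ is a thread. Hence the tokens of a reachable marking carry pairwise disjoint sets.*

*Proof.* Apply $\varphi$ to a transition by applying it to its pre-set and its post-set. By construction, for every $m\in\mathcal M(\widehat S)$:

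(†) $\varphi$ is a bijection from the transitions of $\widehat N$ with pre-set $m$ to the transitions of $N$ with pre-set $\varphi(m)$.

(1) Let $R=\{(s,(s,X))\mid s\in S,\ X\subseteq\Lambda\}$, so that $R^\oplus$ consists of the pairs $(\varphi(m),m)$. If $m[\widehat t\,\rangle m'$, then $\varphi(m)[\varphi(\widehat t\,)\rangle\varphi(m')$. Conversely, if $t$ is enabled at $\varphi(m)$, choose $m''\subseteq m$ with $\varphi(m'')={}^\bullet t$. By (†) there is a transition $\widehat t$ with pre-set $m''$ and $\varphi(\widehat t\,)=t$. In both cases the labels agree, and the pre-sets, post-sets and resulting markings are related by $R^\oplus$. So $R$ is a place bisimulation. The claim on reachable markings follows by induction on firing sequences.

(2) Compose with $\varphi$ the map from the unfolding of $\widehat N(\widehat m_0)$ to $\widehat N$. By (†), each set of pairwise concurrent conditions whose image is ${}^\bullet t$ is the pre-set of exactly one event whose image is $t$. So we obtain the unfolding of $N(m_0)$.

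(3) We have $\widehat m_0(H_a)\le1$. A transition produces at most one token carrying $a$, and only if it consumes one. □

Thus any scheme gives a place bisimilar net in which all the places $(s,X)$ with $X\neq\emptyset$ are safe. It remains to control the nameless tokens.

To *deal* a set of $w$ names to a list of $j\ge1$ tokens means to hand out the names one at a time, in some fixed order, going cyclically through the list. The first token receives $\lceil w/j\rceil$ names, and each of the others receives $\lceil w/j\rceil$ or $\lfloor w/j\rfloor$. Names dealt to an empty list are discarded.

**Lemma 1.** *If $w$ names are dealt to $j$ tokens and $z<j$ of these tokens are removed, then the remaining ones carry at least $\lfloor w/2^z\rfloor$ names in total.*

*Proof.* Let the remaining tokens carry $u$ names. Any two shares differ by at most one, so each removed token carries at most $u+1$ names. Hence $w\le u+z(u+1)<(z+1)(u+1)\le2^z(u+1)$. □

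## 4 Every Net is Place Bisimilar to a Quasi-safe Net

In an unbounded net, the two most obvious schemes both fail.

*Example 2.* Take the initial marking $p_0$ and, for $i=1,2$, the transitions
$$p_0\to p_i\oplus2\cdot q_{3-i},\qquad p_i\to p_i\oplus q_i,\qquad p_i\to3\cdot r,\qquad q_1\oplus q_2\to r.$$
The places $q_1$ and $q_2$ are unbounded, while $r$ never holds more than five tokens.

Suppose that names are always dealt to all the output tokens. Repeating the second transition eventually leaves $p_i$ with at most one name, and the third then puts two nameless tokens on $r$. Suppose instead that unbounded places never receive names. Then firing the last transition twice puts two nameless tokens on $r$. □

For the rest of this section fix $N(m_0)$. Let $n=|S|$, and let $J\ge1$ be such that $|t^\bullet|\le J$ for all $t\in T$.

### 4.1 Free Sets and their Properties

Karp and Miller [12] showed how to compute finitely many vectors in $(\mathbb N\cup\{\omega\})^S$ such that a marking is coverable exactly when it lies below one of them. Let $c\ge1$ be larger than all their finite entries. Then
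$$\text{if $m$ is coverable and $m(s)\ge c$, then $m\oplus k\cdot s$ is coverable for all $k$.}\tag{1}$$

**Definition 9. (Free set)** A set $Z\subseteq S$ is *free at* a marking $m$ if $m\oplus m'$ is coverable in $N(m_0)$ for every marking $m'$ with $dom(m')\subseteq Z$. □

This property is preserved when $Z$ or $m$ is made smaller.

**Lemma 2.** *Let $Z$ be free at $m$, and let $t\in T$ and $s\in S$.*

1. *If ${}^\bullet t\setminus Z\subseteq m$, then $Z$ is free at $(m\ominus({}^\bullet t\setminus Z))\oplus(t^\bullet\setminus Z)$.*
2. *If $m(s)\ge c$, then $Z\cup\{s\}$ is free at $m$.*
3. *If $dom({}^\bullet t)\subseteq Z$ and $s\in t^\bullet$, then $Z\cup\{s\}$ is free at $m$.*

*Proof.* The coverable markings are closed under firing and under taking sub-multisets. Let $dom(m')\subseteq Z$. For item 1, add to $m\oplus m'$ the part of ${}^\bullet t$ that lies on $Z$, and fire $t$. For item 2, apply (1) to $m\oplus m'$. For item 3, fire $t$ exactly $k$ times from the coverable marking $m\oplus m'\oplus k\cdot{}^\bullet t$; the result includes $m\oplus m'\oplus k\cdot s$. □

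### 4.2 The Threshold Scheme

Define the thresholds $W_0>W_1>\dots>W_n=1$ by
$$W_i=\big(J\cdot2^{cn+J}\big)^{\,n-i}.$$

**Definition 10. (Threshold scheme)** For each ordering $\sigma=(s_1,\dots,s_n)$ of $S$ take a *pool* $\Lambda_\sigma$ of $|m_0|\cdot W_0$ names, and let $\Lambda$ be the disjoint union of the pools. In $\widehat m_0$, each token carries $W_0$ names from each pool.

The marking $\delta(t,X)$ is obtained by treating each ordering $\sigma=(s_1,\dots,s_n)$ separately. With $w=|X\cap\Lambda_\sigma|$, the set $X\cap\Lambda_\sigma$ is dealt to those tokens of $t^\bullet$ that lie on a place $s_h$ with $W_h\le w$, listed in a fixed order. □

So, if $w\ge W_{i+1}$, all the output tokens on $s_{i+1},\dots,s_n$ take part in the deal. If moreover $w<W_i$, no other token does.

**Lemma 3.** *Let $\widehat m$ be a reachable marking of the named net of the threshold scheme. Then the set $\{s\in S\mid(s,\emptyset)\in\widehat m\}$ is free at $\theta$.*

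*Proof.* Fix a process $(C,\widehat\rho)$ of $\widehat N(\widehat m_0)$ with $\widehat\rho(Max(C))=\widehat m$, and put $\rho=\varphi\circ\widehat\rho$. For a condition $b$, let $w_\sigma(b)$ be the number of names of $\Lambda_\sigma$ that it carries, and extend $w_\sigma$ to sets of conditions by summation. By Proposition 2(3), an event $e$ collects exactly $w_\sigma({}^\bullet e)$ names of $\Lambda_\sigma$.

Given $Z\subseteq S$, call a condition $b$ *tracked* if $\rho(b)\notin Z$. For a set $F$ of events, define:

- $Gen(F,Z)$, the set of tracked conditions that are in $Min(C)$ or are produced by an event of $F$;
- $Fr(F,Z)$, the set of conditions in $Gen(F,Z)$ that are not consumed by an event of $F$.

Call $F$ *$Z$-closed* if all the tracked inputs of its events lie in $Gen(F,Z)$. When $Z$ is enlarged, a closed set remains closed, and $Gen(F,Z)$ and $Fr(F,Z)$ can only shrink.

A *stage of rank $i$* is a set $F$ of events together with a sequence $s_1,\dots,s_i$ of distinct places such that, for $Z=\{s_1,\dots,s_i\}$:

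- (a) $F$ is $Z$-closed;
- (b) $Z$ is free at $\rho(Fr(F,Z))$;
- (c) $w_\sigma(b)\ge W_i$ for every $b\in Gen(F,Z)$ and every ordering $\sigma$ that begins with $s_1,\dots,s_i$.

The empty set with the empty sequence is a stage of rank 0. Fix a stage $(F;s_1,\dots,s_i)$ of maximal rank, with its set $Z$. From now on, "tracked" and "closed" refer to this $Z$, and we omit it from $Gen$ and $Fr$.

By (b), $Z$ is free at $\theta$. So it is enough to show that every tracked condition of $C$ carries a name. If $i=n$ there is no tracked condition, so assume $i<n$. First observe:

(∗) *Every event with a tracked output has a tracked input.*

Otherwise let $s$ be the place of such an output. By Lemma 2(3), $(F;s_1,\dots,s_i,s)$ would be a stage of rank $i+1$.

*Claim.* Every closed set $F'\supseteq F$ satisfies:

- (A) $Z$ is free at $\rho(Fr(F'))$;
- (B) $w_\sigma(b)\ge W_{i+1}$ for every $b\in Gen(F')$ and every $\sigma$ that begins with $s_1,\dots,s_i$;
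- (C) $|Fr(F')|\le cn$.

The set of all events is closed, and $W_{i+1}\ge1$. So the lemma follows from (B).

Note that (A) and (B) imply (C). Indeed, if some place $s$ occurred at least $c$ times in $\rho(Fr(F'))$, then $s\notin Z$ and, by Lemma 2(2), $(F';s_1,\dots,s_i,s)$ would be a stage of rank $i+1$. So we prove the claim by induction on $|F'|$, checking only (A) and (B). For $F'=F$ they follow from (b) and (c).

Let $F'\ne F$. List $F'\setminus F$ in causal order as $f_1,\dots,f_r$, and put $F_h=F\cup\{f_1,\dots,f_h\}$. Each $F_h$ is closed. No event of $F_{h}$ consumes a tracked output of $f_h$: this holds for $f_1,\dots,f_h$ by the choice of the order, and for the events of $F$ because $F$ is closed. Consequently $Fr(F_{h-1})$ contains the tracked inputs of $f_h$, and $Fr(F_h)$ is obtained from it by replacing them with the tracked outputs of $f_h$.

The induction hypothesis applies to $F_{r-1}$. Hence (A) holds for $F'$ by Lemma 2(1), and
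$$|Fr(F')|\le cn+J.\tag{2}$$

For (B), it remains to consider a tracked output $y$ of $f_r$. Fix an ordering $\sigma$ that begins with $s_1,\dots,s_i$. If some $f_h$ with $h<r$ has no tracked output consumed in $F'$, then $F'\setminus\{f_h\}$ is a smaller closed set that contains $F$ and $f_r$, and the induction hypothesis gives $w_\sigma(y)\ge W_{i+1}$. So assume that there is no such event.

Call the conditions in $Fr(F')\setminus\{y\}$ *lost*, and let $z_h$ be the number of lost outputs of $f_h$. By (2), $z_1+\dots+z_r\le cn+J$. Let $U_h$ be the set of conditions in $Fr(F_h)$ that are not lost, and let $u_h=w_\sigma(U_h)$. Thus $U_r=\{y\}$.

Every $f_h$ has a tracked output that is not lost. By (∗) it also has a tracked input. Its tracked inputs lie in $U_{h-1}$, and by (B) for $F_{r-1}$ each of them carries at least $W_{i+1}$ names of $\Lambda_\sigma$. In particular $U_0\ne\emptyset$, so $u_0\ge W_i$ by (c). Now let $1\le h\le r$ and $w=w_\sigma({}^\bullet f_h)$, so that $w\ge W_{i+1}$. There are two cases.

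- If $w\ge W_i$, the names are dealt to at most $J$ outputs, including all the tracked ones. One of these is in $U_h$, and $J$ divides $W_i$. Hence
$$u_h\ge W_i/J=2^{cn+J}\,W_{i+1}.$$
- If $w<W_i$, the names are dealt exactly to the tracked outputs. Let $v$ be the number of names of $\Lambda_\sigma$ on the tracked inputs, so that $v\le w$ and $v\le u_{h-1}$. By Lemma 1,
$$u_h\ \ge\ u_{h-1}-v+\lfloor v/2^{z_h}\rfloor\ \ge\ \lfloor u_{h-1}/2^{z_h}\rfloor.$$

By induction on $h$, these two bounds give
$$u_h\ \ge\ 2^{\,cn+J-(z_1+\dots+z_h)}\,W_{i+1},$$
where the exponent is never negative. For $h=r$ we obtain $w_\sigma(y)\ge W_{i+1}$. This proves the claim and the lemma. □

**Theorem 1. (Quasi-safe form)** *For every finite marked P/T net one can compute a finite quasi-safe marked net that is place bisimilar to it and has the same unfolding.*

*Proof.* Take the named net $\widehat N(\widehat m_0)$ of the threshold scheme, which is computable because $c$ is. By Proposition 2, we only have to prove that it is quasi-safe.

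Let $2\cdot m$ be included in a reachable marking of $\widehat N(\widehat m_0)$. Distinct tokens carry disjoint sets, so all the tokens of $m$ are nameless. By Lemma 3, $dom(\varphi(m))$ is free at $\theta$.

Let $k\in\mathbb N$ and $d=|\Lambda|$. Then $(k+d)\cdot\varphi(m)$ is coverable in $N(m_0)$. By Proposition 2(1), there is $m'\in[\widehat m_0\rangle$ with $(k+d)\cdot\varphi(m)\subseteq\varphi(m')$. At most $d$ tokens of $m'$ carry a name. Therefore $k\cdot m\subseteq m'$. □

**Corollary 1.** *A finite marked net is place bisimilar to a finite safe net if and only if it is bounded.*

*Proof.* Place bisimilarity preserves the sizes of the reachable markings, hence boundedness. A safe net is bounded, and a bounded quasi-safe net is safe. □

In particular, deciding whether a marked net is place bisimilar to a safe one is the boundedness problem, which is EXPSPACE-complete [13,18]. The next corollary also covers unbounded nets, such as a fixed number of producers and consumers that communicate through unbounded buffers.

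**Corollary 2.** *Let $\sim$ be any equivalence with ${\sim_p}\subseteq{\sim}\subseteq{\sim_s}$. A finite marked net is $\sim$-equivalent to a finite net without self-concurrent transitions if and only if it has bounded concurrency.*

*Proof.* Step bisimilarity preserves the sizes of the steps enabled at reachable markings, hence bounded concurrency. In a net without self-concurrent transitions every such step is a set, so its size is at most the number of transitions. Conversely, if $N(m_0)$ has bounded concurrency, so has the net of Theorem 1. Being quasi-safe, that net has no self-concurrent transition. □

## 5 The Exact Number of Threads

Suppose that all the reachable markings have at most $K$ tokens. By Dilworth's theorem, the conditions of any single process can be covered by $K$ paths, so $K$ names would suffice if the run were known in advance. We now determine how many are needed when it is not. Put
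$$D(1)=1,\qquad D(k)=2^{k-2}+1\quad(k\ge2).$$
Note that $D(k)\ge k$, and that $D(k)=2D(k-1)-1$ for $k\ge3$.

### 5.1 The Upper Bound

The *growth* of a place $s$ is $g(s)=\sup\{|m|\mid m\in[s\rangle\}$. This is the largest number of tokens that a single token on $s$ can become on its own.

**Definition 11. (Growth scheme)** Take $D(K)$ names. The marking $\widehat m_0$ is obtained by dealing all of them to the tokens of $m_0$, and $\delta(t,X)$ is obtained by dealing $X$ to all the tokens of $t^\bullet$. In both cases the tokens are listed by non-increasing growth. □

**Lemma 4.** *Let $m\ne\theta$ be a marking of $N$ such that all the markings in $[m\rangle$ have size at most $k$. If $w\ge D(k)$ names are dealt to the tokens of $m$, listed by non-increasing growth, then a token on $s$ receives at least $D(g(s))$ names.*

*Proof.* Let $\gamma_1\ge\dots\ge\gamma_j\ge1$ be the growths of the tokens. The tokens can evolve independently, so $\gamma_1+\dots+\gamma_j\le k$. Consider the $i$-th token. If $\gamma_i=1$, it receives a name because $w\ge k\ge j$.

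If $\gamma_i\ge2$, then $k\ge2$, and $j\le2^{j-1}$ gives $w/j>2^{k-j-1}$. For $i=1$ we have $k\ge\gamma_1+j-1$, so $\lceil w/j\rceil\ge2^{\gamma_1-2}+1$. For $i\ge2$ we also have $\gamma_1\ge2$, hence $k\ge\gamma_i+j$, and $\lfloor w/j\rfloor\ge2^{\gamma_i-1}\ge2^{\gamma_i-2}+1$. □

**Lemma 5.** *Let $\widehat N$ be the named net of the growth scheme, and let $g(s)\le k$ and $|X|\ge D(k)$. In every process of $\widehat N$ that starts from a single token on $(s,X)$, every condition carries a name.*

*Proof.* We use induction on the number of events, for all $s$, $k$ and $X$ at once. As in Proposition 2(3), the inputs of an event carry disjoint sets. Let $y$ be a condition. If there are no events, $y$ carries $X\ne\emptyset$. If some events do not precede $y$, delete them together with their outputs and apply the induction hypothesis.

So let $f_1,\dots,f_r$, with $r\ge1$, be the events in causal order, and assume that all of them precede $y$. Then $y$ is a maximal condition, produced by $f_r$. By the induction hypothesis, every condition not produced by $f_r$ carries a name.

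Call the maximal conditions other than $y$ *lost*, and let $z_h$ be the number of lost outputs of $f_h$. Let $U_h$ be the set of conditions that are marked after $f_1,\dots,f_h$ and are not lost, and let $u_h$ be the number of names they carry. The inputs of $f_h$ lie in $U_{h-1}$, and at least one of its outputs lies in $U_h$. Since $U_r=\{y\}$, there is a least $q\ge1$ with $|U_q|=1$. Put
$$k'=k-(z_1+\dots+z_{q-1}).$$

We claim that $u_{q-1}\ge D(k')$. For $q=1$ this is the hypothesis on $X$. Let $q\ge2$ and $1\le h<q$. The set $U_h$ contains an output $b$ of $f_h$ and at least one more condition, which carries a name because $h<r$. So $b$ carries at most $u_h-1$ names, and each lost output of $f_h$ carries at most $u_h$. No name is discarded by $f_h$, and therefore
$$u_{h-1}\le(z_h+1)\,u_h\le2^{z_h}u_h.$$
It follows that $u_{q-1}\ge D(k)/2^{k-k'}>2^{k'-2}$. The marking after $f_{q-1}$ has $k-k'+|U_{q-1}|\le k$ tokens, so $k'\ge2$. Hence $2^{k'-2}$ is an integer, and the claim follows.

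Let $U_q=\{y'\}$, with $y'$ on the place $(s',X')$. Then $y'$ is an output of $f_q$, and $f_q$ consumes all of $U_{q-1}$, so it deals at least $D(k')$ names. The marking after $f_q$ consists of the outputs of $f_q$ and of $k-k'$ other tokens. Hence, in $N$, those outputs can only reach markings of size at most $k'$. By Lemma 4, $|X'|\ge D(g(s'))$.

Finally, the events $f_{q+1},\dots,f_r$ form a process that starts from $y'$ alone, contains $y$, and has fewer than $r$ events. By the induction hypothesis, $y$ carries a name. □

**Theorem 2. (Upper bound)** *Let $K\ge2$, and let all the reachable markings of $N(m_0)$ have size at most $K$. Then $N(m_0)$ is place bisimilar to a $(2^{K-2}+1)$-threaded net, which has $|S|\cdot2^{D(K)}$ places and the same unfolding.*

*Proof.* Take the growth scheme. By Proposition 2, it is enough to show that every token of every reachable marking of $\widehat N(\widehat m_0)$ carries a name. Add to $N$, for this argument only, a fresh place $s_0$ and a transition $s_0\to m_0$. The growths of the old places do not change, $g(s_0)\le K$, and a single token on $(s_0,\Lambda)$ reaches $\widehat m_0$ in one firing. Now apply Lemma 5 with $k=K$. □

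### 5.2 The Lower Bound

The lower bound has to hold for all equivalent nets, including those that do not come from a naming scheme. We obtain it from a game.

**Definition 12. (Weight game)** A position of the *weight game* on a net is a marking whose tokens have non-negative real weights. In each round, *Scheduler* chooses an enabled transition and the tokens that it consumes. Then *Dealer* assigns weights to the produced tokens, whose sum must not exceed the sum of the consumed weights. □

**Definition 13. (Gadget)** For a real $\lambda\geq 0$, a *$(k,\lambda)$-gadget* is a net with three distinct places $in$, $out$ and $low$ such that:

1. every marking in $[in\rangle$ has size at most $k$;
2. $out\oplus low$ enables no transition, and it is the only marking in $[in\rangle$ that contains $out$;
3. from a single token on $in$, of any weight $V$, Scheduler can force the marking $out\oplus low$ with weight at most $\lambda V$ on $low$. □

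*Example 3.* The transitions $in\to3\cdot low$ and $2\cdot low\to out$ form a $(3,\frac13)$-gadget. Scheduler fires the first one and then consumes the two heaviest tokens. □

**Lemma 6.** *Let $k\ge4$. If there are a $(k,\mu)$-gadget and a $(k-1,\lambda)$-gadget, then there is a $\big(k,\lambda(1+\mu)/2\big)$-gadget.*

*Proof.* Call the two gadgets $N_1$ and $N_2$, respectively. To their disjoint union add two places $x$ and $out$, and the transitions
$$out_1\to2\cdot x,\qquad x\oplus low_1\to in_2,\qquad x\oplus out_2\to out.$$
Put $in=in_1$ and $low=low_2$. By condition 2 for $N_1$ and $N_2$, the markings reachable from $in$ are:

- those reachable from $in_1$ in $N_1$;
- $2\cdot x\oplus low_1$;
- $x\oplus m$, for $m$ reachable from $in_2$ in $N_2$;
- $out\oplus low_2$, which enables no transition.

This gives conditions 1 and 2.

For condition 3, Scheduler first plays in $N_1$ and reaches $out_1\oplus low_1$ with some weight $a\le\mu V$ on $low_1$. The weight on $out_1$ is at most $V-a$. Scheduler fires $out_1\to2\cdot x$, and then joins the lighter of the two new tokens with $low_1$. The token on $in_2$ has weight at most
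$$(V-a)/2+a\ \le\ (1+\mu)V/2.$$
Scheduler now plays in $N_2$, which leaves weight at most $\lambda(1+\mu)V/2$ on $low_2$, and finally fires $x\oplus out_2\to out$. □

**Lemma 7.** *For every $k\ge3$ there is a $(k,\lambda)$-gadget with $\lambda<1/2^{k-2}$.*

*Proof.* Let $\lambda_k$ be the infimum of the numbers $\lambda$ for which a $(k,\lambda)$-gadget exists. It is finite, because the net of Example 3 is a $(k,\frac13)$-gadget for every $k\ge3$. We show by induction that $\lambda_k\le1/D(k)$. This suffices, since $D(k)>2^{k-2}$.

Example 3 is the case $k=3$. For $k\ge4$, taking infima in Lemma 6 gives
$$\lambda_k\le\frac{\lambda_{k-1}(1+\lambda_k)}2\le\frac{1+\lambda_k}{2D(k-1)}.$$
Hence $\lambda_k\le1/(2D(k-1)-1)=1/D(k)$. □

**Theorem 3. (Lower bound)** *For every $K\ge2$ there is a finite safe net, whose reachable markings have size at most $K$, such that every $d$-threaded net causal-net bisimilar to it has $d\ge2^{K-2}+1$. In particular, this holds for every $d$-threaded net place bisimilar to it.*

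*Proof.* For $K=2$ take two marked places and no transition. An equivalent net has two initial tokens, and so it needs two threads.

For $K\ge3$, let $N$ be a $(K,\lambda)$-gadget with $\lambda<1/2^{K-2}$. Suppose that $N(in)\sim_{cn}N'(m')$, and that the threads $H_1,\dots,H_d$ show $N'(m')$ to be $d$-threaded. Give each place of $N'$ a weight, equal to the number of these threads that contain it.

A causal-net bisimulation yields a strategy for Dealer on $N$. Dealer maintains a triple $(\rho_1,C,\rho_2)$ of the bisimulation, starting from one without events. The tokens of the current position are the conditions $b\in Max(C)$, and $b$ has the weight of the place $\rho_2(b)$. A move of Scheduler extends $(C,\rho_1)$ by one event, and Dealer answers with the matching extension of $\rho_2$. This maps the new event to a transition $t'$ that is enabled at a reachable marking of $N'(m')$. Summing the inequalities $t'^\bullet(H_i)\le{}^\bullet t'(H_i)$ over $i$ shows that the answer is legal.

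The initial weight is at most $d$. Every token that occurs in the play has weight at least 1, because its place in $N'$ is marked in a reachable marking. By condition 3 of Definition 13, $1\le\lambda d$. Hence $d>2^{K-2}$.

The net $N(in)$ need not be safe, so replace it by the safe net given by Theorem 2. The reachable markings still have size at most $K$ and, by Proposition 1, the causal-net bisimilarity class is unchanged. □

## 6 Conclusion and Future Research

Place bisimilarity has been criticized for being too fine, because it depends on unreachable markings [2,10,11]. Our results show that it is nevertheless coarse enough to remove all bounded multiplicity from a finite net. Theorem 1 then holds for every coarser equivalence as well, including causal-net and fully-concurrent bisimilarity.

The dependence on unreachable markings is paid for with transitions that never fire. For instance, if a transition has pre-set $2\cdot s$, then every copy $s'$ of $s$ needs a transition with pre-set $2\cdot s'$, even when $s'$ is safe. Deleting such transitions preserves the unfolding, but in general not place bisimilarity.

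The nets we construct are large, and to some extent this is unavoidable. A safe net that is place bisimilar to a bounded net needs at least as many places as the latter can have tokens. This number has no primitive recursive bound in the size of the bounded net [15].

Several ingredients have precedents. Making a bounded net safe by coloring its tokens is an idea that we attribute to Best and Wimmel [6]. Our comparison is with their theorem as stated, and we have not checked whether their construction preserves more than pomsets. Theorem 1 in any case covers unbounded nets, which their theorem does not.

Splitting a resource at forks and recombining it at joins is familiar from credit-based termination detection [14] and from version stamps [1]. Disregarding a place once it holds many tokens comes from Karp and Miller [12] and from Rackoff [18]. The additional problem in Lemma 3 is that each transition must take this decision from its own input tokens, without seeing the marking. Cesco and Gorrieri [7] tell the tokens of a bounded net apart by giving each new token the least index that is unused on its place. That rule inspects the global marking, so it gives a semantics for the net but not an equivalent safe net.

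We leave two quantitative questions open. First, Theorem 2 uses a number of copies of each place that is doubly exponential in $K$. Theorem 3 counts threads and not places, so a much smaller safe net may always exist. Second, the proof of Theorem 3 relies on the tokens being observable. It is not clear whether polynomially many threads suffice up to fully-concurrent bisimilarity.

## References

1. P.S. Almeida, C. Baquero, V. Fonte, Version stamps: decentralized version vectors, in Procs. ICDCS 2002, 544-551, IEEE, 2002.
2. C. Autant, Z. Belmesk, Ph. Schnoebelen, Strong bisimilarity on nets revisited, in Procs. PARLE'91, LNCS 506, 295-312, Springer, 1991.
3. C. Autant, Ph. Schnoebelen, Place bisimulations in Petri nets, in Procs. Application and Theory of Petri Nets 1992, LNCS 616, 45-61, Springer, 1992.
4. E. Best, R. Devillers, Sequential and concurrent behaviour in Petri net theory, *Theoretical Computer Science* 55(1):87-136, 1987.
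5. E. Best, R. Devillers, A. Kiehn, L. Pomello, Concurrent bisimulations in Petri nets, *Acta Informatica* 28(3):231-264, 1991.
6. E. Best, H. Wimmel, Reducing k-safe Petri nets to pomset-equivalent 1-safe Petri nets, in Procs. ICATPN 2000, LNCS 1825, 63-82, Springer, 2000.
7. A. Cesco, R. Gorrieri, Decidability of two truly concurrent equivalences for finite bounded Petri nets, *Logical Methods in Computer Science* 19(4):37:1-37:37, 2023.
8. J. Chalopin, V. Chepoi, A counterexample to Thiagarajan's conjecture on regular event structures, arXiv:1605.08288; extended abstract in Procs. ICALP 2017.
9. J. Engelfriet, Branching processes of Petri nets, *Acta Informatica* 28(6):575-591, 1991.
10. R.J. van Glabbeek, Structure preserving bisimilarity, supporting an operational Petri net semantics of CCSP, in *Correct System Design*, LNCS 9360, 99-130, Springer, 2015.
11. R. Gorrieri, Place bisimilarity is decidable, indeed!, arXiv:2104.01392, 2021.
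12. R.M. Karp, R.E. Miller, Parallel program schemata, *Journal of Computer and System Sciences* 3(2):147-195, 1969.
13. R. Lipton, The reachability problem requires exponential space, Technical Report, Yale University, 1976.
14. F. Mattern, Global quiescence detection based on credit distribution and recovery, *Information Processing Letters* 30(4):195-200, 1989.
15. E.W. Mayr, A.R. Meyer, The complexity of the finite containment problem for Petri nets, *Journal of the ACM* 28(3):561-576, 1981.
16. M. Nielsen, P.S. Thiagarajan, Degrees of non-determinism and concurrency: A Petri net view, in Procs. FSTTCS'84, LNCS 181, 89-117, Springer, 1984.
17. E.R. Olderog, *Nets, Terms and Formulas*, Cambridge Tracts in Theoretical Computer Science 23, Cambridge University Press, 1991.
18. C. Rackoff, The covering and boundedness problems for vector addition systems, *Theoretical Computer Science* 6(2):223-231, 1978.
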